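\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\Y{\mathcal{Y}}
\def\B{\mathcal{B}}
\def\J{\mathcal{J}}
\def\W{\mathfrak{X}}
\def\eps{\varepsilon}
\def\diiv{\operatorname{div}}
\def\thr{\mathrm{thr}}
\def\drad{\partial_{\mathrm{rad}}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{De-noising in rough media: the limit of gamblet thresholding under correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoo and Owhadi \cite{YO} showed that truncating a gamblet (operator adapted wavelet) expansion recovers $u$ from white noise at the minimax rate in energy norm, given an $L^2$ bound on $\L u$ for a known rough elliptic operator $\L$ of order $2s$. We determine how far this extends to Gaussian noise with covariance $\sigma^2(-\Delta)^{-\gamma}$ on the unit cube of $\R^d$, where $0\le\gamma<s+d/2$. It holds for all operators if and only if $\gamma\le s$. For $\gamma>s$ and a generic small perturbation of any operator, $u$ can be recovered \emph{exactly} from one noisy observation of the whole field, whereas thresholding gamblet coefficients has the same rate in every medium.

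For second order equations with scalar conductivity and $1<\gamma<\min\{2,1+d/2\}$ we prove matching lower and upper bounds. With $N$ pixels and fixed contrast, the worst ratio of the thresholding risk to the minimax risk is of order $N^{4(\gamma-1)/(d(d+2))}$. In log-normal media of Mat\'ern smoothness $\nu<1$, exact recovery sets in precisely at $\gamma=1+\nu$. For continuous conductivities and $d\le4$, the minimax risk is either zero or at least that of a one-dimensional problem, and every real effective dimension between $1$ and $d$ occurs.
\end{abstract}

\section{Introduction}

Wavelet shrinkage recovers a smooth signal from white noise at the minimax rate \cite{DJ}, and level dependent thresholds extend the method to stationary correlated noise \cite{JS,Wang}. Yoo and Owhadi \cite{YO} replaced the smoothness of the signal $u$ by a bound on $\L u$, where $\L$ is an elliptic operator whose coefficients may be merely bounded. They proved \cite[Thm.~4.1]{YO} that, under white noise, discarding the fine scale gamblet coefficients of the data is minimax up to a constant. This constant does not see the roughness of the medium.

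The present paper asks which correlations of the noise are compatible with such a theorem, and what replaces it when it fails. In linear inverse problems, correlated noise is usually treated by assuming that its covariance and the forward operator commute or generate equivalent norms (see e.g.\ \cite{ALS}). Rough coefficients destroy these equivalences beyond the energy norm. We will see that this can make de-noising much easier, and that thresholding does not benefit.

Let $\Omega=(0,1)^d$ and $s\in\mathbb N^*$. Let $\L:H^s_0(\Omega)\to H^{-s}(\Omega)$ be a known symmetric positive continuous linear bijection. Write $[\cdot,\cdot]$ for the duality pairing, $\langle u,v\rangle:=[\L u,v]$, and $\|u\|^2:=\langle u,u\rangle$ for the energy. Let $(e_j)$ be an orthonormal basis of $L^2(\Omega)$ with $e_j\in H^s_0(\Omega)$ and $(-\Delta)^se_j=\omega_j^{2s}e_j$, ordered so that $\omega_j\asymp j^{1/d}$ (Weyl's law). The norms
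\begin{equation}
|v|_t^2:=\sum_j\omega_j^{2t}[v,e_j]^2
\end{equation}
define a Hilbert scale $X^t$, with $X^0=L^2(\Omega)$ and $X^s=H^s_0(\Omega)$. For $\gamma\ge0$ and independent standard Gaussian variables $g_j$, let
\begin{equation}\label{noise}
\zeta:=\sigma\sum_j\omega_j^{-\gamma}g_je_j\,,\qquad\text{so that}\qquad[\phi,\zeta]\sim\mathcal N(0,\sigma^2|\phi|_{-\gamma}^2)\,.
\end{equation}
This is white noise if $\gamma=0$ and the Gaussian free field if $\gamma=s=1$. Its Cameron--Martin space is $X^\gamma$, and its energy is almost surely infinite if $\gamma\le s+d/2$. Write
\begin{equation}
\D:=\{u\in H^s_0(\Omega)\mid\L u\in L^2(\Omega)\}\,,\qquad V:=\{u\in\D\mid|\L u|_0\le1\}\,,
\end{equation}
and give $\D$ the norm $|\L u|_0$. A general bound $|\L u|_0\le M$ reduces to this one on replacing $\sigma$ by $\sigma/M$.

\begin{Problem}\label{pb}
Let $q\in\mathbb N\cup\{\infty\}$ and $\eps:=2^{-q}$. Estimate $u\in V$ from the averages of $\eta=u+\zeta$ over the $N=2^{qd}$ dyadic cubes of side $\eps$, or over all dyadic cubes if $q=\infty$. The minimax risk is
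\begin{equation}
R_q:=\inf_v\sup_{u\in V}\E\big[\|u-v(\eta)\|^2\big]\,,
\end{equation}
where $v$ ranges over the measurable $H^s_0(\Omega)$-valued functions of these averages.
\end{Problem}

\begin{Example}\label{ex}
Our main example is $s=1$ and $\L=-\diiv(a\nabla\cdot)$, where the conductivity $a$ is a measurable scalar function with $0<a_-\le a\le a_+<\infty$. The $e_j$ are then products of sines, and $X^2=H^2(\Omega)\cap H^1_0(\Omega)$ with $|v|_2=|\Delta v|_0=|D^2v|_0$.
\end{Example}

Section \ref{secres} states the results. For $\gamma<s+d/2$ the risk of gamblet thresholding has the same order in all media, and it is near minimax if $\gamma\le s$ (Theorem \ref{thmthr}). This serves as a benchmark for the main results, which concern $\gamma>s$. There $R_\infty=0$ for generic operators (Theorem \ref{thmexact}). For Example \ref{ex} and $1<\gamma<\min\{2,1+d/2\}$, we bound $R_q$ from below in every medium and construct media that attain the bound (Theorem \ref{thmfinite} and Corollary \ref{cor}). We then locate the onset of exact recovery in log-normal media (Theorem \ref{thmlog}) and find all exponents that $R_\infty$ can have in a continuous medium when $d\le4$ (Theorem \ref{thmall}). Sections \ref{secp1}--\ref{secp3} contain the proofs.

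Several ingredients are classical. A shift outside the Cameron--Martin space can be detected without error \cite{Bog}. Bolin and Kirchner \cite{BK} compared the Cameron--Martin spaces generated by different elliptic operators with smooth coefficients. The fact that two self-adjoint operators can have domains meeting only in $0$ goes back to von Neumann (see \cite{FW}). The $H^{1+t}$ regularity of solutions in $C^\nu$ media for $t<\nu$, which underlies Theorem \ref{thmfinite}(1), is well known \cite{CST}. We also use Assouad's method \cite{Tsy} and oscillating test functions from homogenization \cite{BLP}. To our knowledge, the dependence of the minimax risk on the medium described below has not been established before.

Throughout, $0<\sigma\le1$. The constants $c,C$ and those implied by $\asymp$ never depend on $\sigma$ or $q$.

\section{Gamblets}

\subsection{Measurement functions and wavelets}

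We use the gamblets of \cite{Ow,OS} with the pre-Haar measurement functions of \cite[Ex.~2.1]{YO} on dyadic cubes. For $k\ge0$, let $\Phi^{(k)}$ be the space of functions that are constant on the dyadic cubes of side $2^{-k}$. Let $\Pi_k$ be the $L^2$ projection onto it, and set $\Psi^{(k)}:=\L^{-1}\Phi^{(k)}$. Write $P_kv$ for the unique element of $\Psi^{(k)}$ with $\Pi_kP_kv=\Pi_kv$. On $H^s_0(\Omega)$, the map $P_k$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\Psi^{(k)}$. The estimator of \cite{YO} is the \emph{truncation} $P_k\eta$.

Put $\Phi^{(-1)}:=\{0\}$ and let $(H_i)_{i\in\J^{(k)}}$ be an orthonormal basis of $\Phi^{(k)}\ominus\Phi^{(k-1)}$, for instance the Haar basis. The gamblets of level $k$ are $\chi_i:=P_kH_i$. They span
\begin{equation}
\W^{(k)}:=\{\psi\in\Psi^{(k)}\mid\Pi_{k-1}\psi=0\}\,,
\end{equation}
and the spaces $\W^{(k)}$ are mutually orthogonal in energy. For $i\in\J^{(k)}$, the coefficient of $\chi_i$ in $P_kv$ is $[\phi_i^\chi,v]$ for a unique $\phi_i^\chi\in\Phi^{(k)}$. Since $1=[\phi_i^\chi,\chi_i]=[\phi_i^\chi,H_i]$, we have $|\phi_i^\chi|_0\ge1$.

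\subsection{Direct and inverse estimates}

The following estimates are of standard type \cite{OS}. We include their short proof.

\begin{Lemma}
For $u\in\D$, $v\in L^2(\Omega)$, $\phi\in\Phi^{(k)}$, $\psi\in\Psi^{(k)}$ and $t\ge0$,
\begin{gather}
\|u-P_ku\|\le C2^{-ks}|\L u|_0\,,\label{jack}\\
\|P_kv\|\le C2^{ks}|\Pi_kv|_0\,,\qquad|\phi|_0\le C2^{kt}|\phi|_{-t}\,,\label{inv}\\
|\L\psi|_0\le C2^{ks}\|\psi\|\,,\qquad|\L P_ku|_0\le C|\L u|_0\,.\label{bern}
\end{gather}
For $k\ge1$ and $w=\sum_{i\in\J^{(k)}}z_i\chi_i$,
\begin{equation}\label{level}
|z|\asymp|w|_0\asymp2^{-ks}\|w\|\,.
\end{equation}
The constants depend only on $s,d,t,\|\L\|$ and $\|\L^{-1}\|$.
\end{Lemma}
\begin{proof}
Let $w\in H^s_0(\Omega)$ with $\Pi_kw=0$. Poincar\'e's inequality and interpolation give $|w|_0\le C2^{-k}|\nabla w|_0\le C2^{-k}|w|_0^{1-1/s}\|w\|^{1/s}$, that is,
\begin{equation}\label{poinc}
|w|_0\le C2^{-ks}\|w\|\,.
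\end{equation}
For $w=u-P_ku$ we have $\|w\|^2=[\L u,w]$, and \eqref{jack} follows.

Given $\phi\in\Phi^{(k)}$, place a multiple of a fixed rescaled bump in each cube to obtain $b\in C_c^\infty(\Omega)$ with $\Pi_kb=\phi$. Then $|b|_t\le C2^{kt}|\phi|_0$, by scaling if $t\in2s\mathbb N$ and by interpolation otherwise. For $\phi=\Pi_kv$ we have $\|P_kv\|=\|P_kb\|\le\|b\|$. Together with $|\phi|_0^2=[\phi,b]$, this gives \eqref{inv}. For $\phi=\L\psi$ we have $|\phi|_0^2=\langle\psi,b\rangle$, and for $\phi=\L P_ku$ we have $|\phi|_0^2=[\L u,b]-\langle u-P_ku,b\rangle$. These identities and \eqref{jack} give \eqref{bern}.

Finally, \eqref{poinc} at level $k-1$ and \eqref{inv} give $|z|=|\Pi_kw|_0\le|w|_0\le C2^{-ks}\|w\|\le C|z|$.
\end{proof}

\section{De-noising under correlated noise}\label{secres}

\subsection{Near minimax recovery}

By a \emph{thresholding rule} we mean any estimator of the form
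\begin{equation}\label{rule}
v(\eta)=\sum_{k\le q}\sum_{i\in\J^{(k)}}F_i\big([\phi_i^\chi,\eta]\big)\,\chi_i\,,
\end{equation}
with Borel functions $F_i:\R\to\R$, finitely many of which are non-zero. This class contains truncation and the hard and soft thresholding of \cite[Sec.~5.1]{YO}. Let $R_q^\thr\ge R_q$ be the minimax risk within it. For $\gamma<s+d/2$ write
\begin{equation}
r:=\sigma^{\frac{4s}{4s+d-2\gamma}}\,,
\end{equation}
and let $l$ be the smallest positive integer with $2^{-2ls}\le r$. Then
\begin{equation}\label{bal}
r\asymp2^{-2ls}\asymp\sigma^22^{l(d+2s-2\gamma)}\,.
\end{equation}

\begin{Theorem}\label{thmthr}
Let $0\le\gamma<s+d/2$ and $q\le\infty$. Then
\begin{equation}
R_q^\thr\asymp r+\eps^{2s}\,,
\end{equation}
and truncation at level $\min\{l,q\}$ attains this order. If $\gamma\le s$, then also $R_q\asymp r+\eps^{2s}$. The constants depend only on $s,d,\gamma,\|\L\|$ and $\|\L^{-1}\|$.
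\end{Theorem}
\begin{proof}
See Subsection \ref{ssthr}.
\end{proof}

\subsection{Exact recovery}

The condition $\gamma\le s$ cannot be relaxed. For $b\in C(\bar\Omega)$ define the local operator $\L_b$ by
\begin{equation}
[\L_bu,v]:=\sum_{i=1}^d\int_\Omega b\,\partial_i^su\,\partial_i^sv\,.
\end{equation}
If $b$ is small, then $\L+\L_b$ satisfies our assumptions. In Example \ref{ex} it is the operator with conductivity $a+b$.

\begin{Theorem}\label{thmexact}
For every $\L$ there is a dense $G_\delta$ subset of $C(\bar\Omega)$ such that, for all sufficiently small $b$ in this subset, the operator $\L+\L_b$ has
\begin{equation}
R_\infty=0\qquad\text{for all }\gamma>s\text{ and all }\sigma\,.
\end{equation}
Moreover, for each $\gamma>s$ there are linear estimators $v_n$, each using finitely many averages and independent of $\sigma$, such that $\|v_n(\eta)-u\|\to0$ almost surely whenever $(\L+\L_b)u\in L^2(\Omega)$.
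\end{Theorem}
\begin{proof}
See Subsection \ref{ssexact}.
\end{proof}

\begin{Remark}
The mechanism can be seen informally in Example \ref{ex}. If $a$ oscillates at scale $\delta$, then $u$ carries an oscillation of frequency $1/\delta$ and amplitude about $\delta|\nabla u|$. The medium thus writes a copy of the large scale gradient of $u$ into high frequencies, where the noise has amplitude $\sigma\delta^\gamma$. This copy can be read with noise level $\sigma\delta^{\gamma-1}$, which tends to $0$ with $\delta$ exactly when $\gamma>1$. Gamblets reproduce the oscillations of $u$, but their coarse coefficients are computed from coarse averages of the data, so thresholding never reads the copy.
\end{Remark}

\subsection{Recovery from finitely many measurements}

In the rest of this section we work in Example \ref{ex}, mostly with
\begin{equation}\label{range}
1<\gamma<\min\{2,\,1+d/2\}\,.
\end{equation}
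For a dyadic cube $Q=x_Q+\delta\Omega$ and $p\in\R^d$, we measure the oscillation of $a$ in the direction $p$ by the seminorm
\begin{equation}\label{theta}
\theta(Q,p):=\sup\Big\{\int_\Omega a(x_Q+\delta y)\,p\cdot\nabla\varphi(y)\,dy\ \Big|\ \varphi\in H^1_0(\Omega),\ |\nabla\varphi|_0\le1\Big\}\,.
\end{equation}
For $0<\nu<1$, call $a$ \emph{$\nu$-rough} if $a\in C^\nu(\bar\Omega)$ and, for some $c>0$, one has $\theta(Q,p)\ge c\delta^\nu|p|$ for all $Q$ and $p$.

\begin{Example}\label{exw}
Let $W(t):=\sum_{j\ge0}2^{-j\nu}\cos(2\pi2^jt)$. For small $\kappa>0$, the conductivity $a(x)=1+\kappa\sum_iW(x_i)$ is $\nu$-rough. This is checked in Subsection \ref{ssupper}.
\end{Example}

\begin{Theorem}\label{thmfinite}
Assume \eqref{range}. Let $0\le\nu<1$ and $a\in C^\nu(\bar\Omega)$, where $\nu=0$ means that $a$ is only measurable.
\begin{enumerate}
\item If $\gamma<1+\nu$, then $R_q\asymp r+\eps^2$ for all $q\le\infty$.
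\item If $\gamma>1+\nu$ and $q<\infty$, then
\begin{equation}\label{rate}
R_q\ge c\Big(\eps^2+\min\big\{r,\ (\sigma\eps^{\gamma-1-\nu})^{\frac4{d+2}}+\eps^{2-2\nu}\big\}\Big)\,.
\end{equation}
\item If in addition $\nu>0$ and $a$ is $\nu$-rough, then the two sides of \eqref{rate} are of the same order.
\end{enumerate}
The constants depend only on $d,\gamma,\nu,a_\pm$ and the H\"older and roughness constants of $a$.
\end{Theorem}

The next corollary gives the order of the best constant with which \cite[Thm.~4.1]{YO} extends to Problem \ref{pb} beyond the free field.

\begin{Corollary}\label{cor}
Assume \eqref{range}, fix $\beta>1$, and let $q<\infty$. With constants depending only on $d,\gamma,\beta$,
\begin{equation}
\inf_{1\le a\le\beta}R_q\asymp\eps^2+(\sigma\eps^{\gamma-1})^{\frac4{d+2}}
\qquad\text{and}\qquad
\sup_{\sigma\le1}\ \sup_{1\le a\le\beta}\frac{R_q^\thr}{R_q}\asymp N^{\frac{4(\gamma-1)}{d(d+2)}}\,.
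\end{equation}
Both orders are attained by smooth periodic conductivities whose period is a fixed number of pixels.
\end{Corollary}
\begin{proof}[Proof of Theorem \ref{thmfinite} and Corollary \ref{cor}]
See Subsections \ref{sslower} and \ref{ssupper}.
\end{proof}

The estimator that improves on thresholding is linear. It solves a penalized least squares problem at the pixel level and then truncates the gamblet expansion of the solution. We make no claim about its computational complexity.

\subsection{Log-normal media}

A \emph{log-normal medium of smoothness $\nu$} is $a=e^Z$, where $Z$ is a centered stationary Gaussian field on $\R^d$ with Mat\'ern spectral density $c_1(c_2+|\xi|^2)^{-\nu-d/2}$, $c_1,c_2>0$. The realization of $a$ is fixed and known, and the risk is averaged over the noise only.

\begin{Theorem}\label{thmlog}
Let $0<\nu<1$. For every $\nu$-rough medium, and for almost every log-normal medium of smoothness $\nu$,
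\begin{equation}
R_\infty\asymp r\quad\text{if }0\le\gamma<\min\{1+\nu,\,1+d/2\}\,,\qquad R_\infty=0\quad\text{if }\gamma\ge1+\nu\,,
\end{equation}
with constants depending on $\gamma$ and the medium.
\end{Theorem}
\begin{proof}
See Subsection \ref{sslog}.
\end{proof}

\subsection{The possible rates}

In Theorem \ref{thmlog}, either thresholding is near minimax or the noise can be removed completely. Other media fall in between. For real $\alpha\ge1$ write
\begin{equation}
r_\alpha:=\sigma^{\frac4{4+\alpha-2\gamma}}+\sigma^2\,.
\end{equation}
Under \eqref{range} we have $r_d\asymp r$, so $\alpha$ plays the role of an effective dimension.

\begin{Theorem}\label{thmall}
Assume \eqref{range}. The following statements hold with constants depending on $\gamma$ and the medium.
\begin{enumerate}
\item Suppose that $d\le4$ and $a\in C(\bar\Omega)$, or that $d=1$ and $a$ is only measurable. Then either $R_\infty=0$ for all $\sigma$, or $c\,r_1\le R_\infty\le C\,r_d$ for all $\sigma$.
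\item For every $d$ and every real $\alpha\in[1,d]$ there is a continuous conductivity, independent of $\gamma$ and as close to $1$ as desired, with $R_\infty\asymp r_\alpha$. If $\alpha=2\gamma-2$, the upper bound carries an extra factor $\log(2/\sigma)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{secp3}.
\end{proof}

Thus, for continuous media and $d\le4$, the possible values of $\lim_{\sigma\to0}\log R_\infty/\log\sigma$ form exactly the set
\begin{equation}
\Big[\frac4{4+d-2\gamma}\,,\ \min\Big\{2,\frac4{5-2\gamma}\Big\}\Big]\cup\{\infty\}\,.
\end{equation}
Thresholding always has the smallest of these exponents.

\section{Proof of near minimax and exact recovery}\label{secp1}

\subsection{A lower bound for all estimators}

For $q<\infty$ let
\begin{equation}
I_q(u):=\min\{|v|_\gamma\mid v\in X^\gamma,\ \Pi_qv=\Pi_qu\}\,,
\end{equation}
and let $I_\infty(u):=|u|_\gamma\in[0,\infty]$. Note that $I_q\le I_\infty$. The following lemma is Assouad's bound in our setting.

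\begin{Lemma}\label{lemass}
Let $u_1,\ldots,u_n\in\D$ be orthonormal in energy. Suppose that $|\L u|_0\le A\|u\|$ on their span and that $I_q(u_i)\le B$ for each $i$. Then $R_q\ge c\min\{A^{-2},\,n\sigma^2B^{-2}\}$, where $c>0$ is absolute.
\end{Lemma}
\begin{proof}
Let $\tau:=\min\{1/(A\sqrt n),\,\sigma/B\}$ and $u=\tau\sum_i\xi_iu_i$, with independent uniform signs $\xi_i$. Then $u\in V$. Given the other signs, and after subtracting their contribution, the data are averages of $\tau\xi_iv_i+\zeta$, where $|v_i|_\gamma\le B$. By the Cameron--Martin formula, finding $\xi_i$ is at least as hard as deciding between $\mathcal N(\tau B/\sigma,1)$ and $\mathcal N(-\tau B/\sigma,1)$. Since $\tau B/\sigma\le1$, every estimator $v$ satisfies $\xi_i\langle v,u_i\rangle\le0$ with probability at least $c:=\mathbb P[g_1>1]$. On this event $\langle u-v,u_i\rangle^2\ge\tau^2$. Summing over $i$ gives $R_q\ge cn\tau^2$.
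\end{proof}

If $q<\infty$ and $u\in\W^{(q+1)}$, then $u$ and $-u$ produce the same data. Choosing $|\L u|_0=1$ and using \eqref{bern}, we obtain
\begin{equation}\label{floor}
R_q\ge c\,\eps^{2s}\,.
\end{equation}

\subsection{The risk of thresholding}\label{ssthr}

\begin{proof}[Proof of Theorem \ref{thmthr}]
We have $\E\|P_k\zeta\|^2=\sigma^2\sum_j\omega_j^{-2\gamma}\|P_ke_j\|^2$. For $j\le2^{kd}$ use $\|P_ke_j\|\le\|e_j\|\le C\omega_j^s$. For the other $j$ use \eqref{inv} and $\sum_j|\Pi_ke_j|_0^2=2^{kd}$. Since $0\le\gamma<s+d/2$, both parts are at most $C\sigma^22^{k(d+2s-2\gamma)}$. By \eqref{jack},
\begin{equation}
\sup_{u\in V}\E\|u-P_k\eta\|^2\le C\big(2^{-2ks}+\sigma^22^{k(d+2s-2\gamma)}\big)\,.
\end{equation}
For $k=\min\{l,q\}$ this is at most $C(r+\eps^{2s})$, by \eqref{bal}.

In view of \eqref{floor}, it remains to prove the lower bounds of order $r$. Let $u=\tau\sum_{i\in\J^{(l)}}\xi_i\chi_i$, with independent uniform signs and $\tau=c2^{-l(2s+d/2)}$. For small $c$, \eqref{bern} and \eqref{level} give $u\in V$. By \eqref{bal}, $\tau\asymp\sigma2^{-l\gamma}$. The coefficient $[\phi_i^\chi,\eta]$ is $\tau\xi_i$ plus an independent centered Gaussian variable. By \eqref{inv}, its standard deviation is
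\[
\sigma|\phi_i^\chi|_{-\gamma}\ge c\sigma2^{-l\gamma}|\phi_i^\chi|_0\ge c\tau\,.
\]
Hence $\E\big(F_i([\phi_i^\chi,\eta])-\tau\xi_i\big)^2\ge c\tau^2$ for every $F_i$. The levels are orthogonal in energy, so \eqref{level} gives $R_q^\thr\ge c2^{2ls}2^{ld}\tau^2\ge cr$.

Suppose now that $\gamma\le s$. For $u\in\W^{(l)}$, \eqref{level} gives
\[
|u|_\gamma\le|u|_0^{1-\gamma/s}|u|_s^{\gamma/s}\le C2^{l(\gamma-s)}\|u\|\,.
\]
Apply Lemma \ref{lemass} to an orthonormal basis of $\W^{(l)}$, with $n\asymp2^{ld}$, $A=C2^{ls}$ and $B=C2^{l(\gamma-s)}$. By \eqref{bal}, $R_q\ge cr$.
\end{proof}

\subsection{Signals that the noise can hide}\label{ssexact}

For $\gamma>s$ write
\begin{equation}
\K:=\D\cap X^\gamma\,,
\end{equation}
and let $\bar\K$ be the closure of $\K$ in $X^\gamma$, with the norm $|\cdot|_\gamma$. The next lemma shows that only $\K$ contributes to $R_\infty$. The space $H^s_0(\Omega)$ carries the energy norm, and HS denotes the Hilbert--Schmidt norm.

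\begin{Lemma}\label{lemred}
Let $P_E$ be the orthogonal projection onto a finite-dimensional subspace $E\subset H^s_0(\Omega)$. Then
\begin{equation}\label{red}
R_\infty\le\sup_{u\in\K\cap V}\|u-P_Eu\|^2+\sigma^2\|P_E\|^2_{\mathrm{HS}(\bar\K\to H^s_0)}\,.
\end{equation}
If $\K=\{0\}$, then $R_\infty=0$ and there are estimators $v_n$ as in Theorem \ref{thmexact}.
\end{Lemma}
\begin{proof}
Let $\Phi:=\bigcup_k\Phi^{(k)}$. A linear estimator $S\eta=\sum_{i\le m}[\phi_i,\eta]w_i$, with $\phi_i\in\Phi$ and $w_i\in H^s_0(\Omega)$, has worst case risk
\begin{equation}\label{linrisk}
\|I-S\|^2_{\D\to H^s_0}+\sigma^2\|S\|^2_{\mathrm{HS}(X^\gamma\to H^s_0)}\,.
\end{equation}
Consider the subspace $\{(\phi,\phi)\mid\phi\in\Phi\}$ of $\D^*\times(X^\gamma)^*$. Since $\Phi$ is dense in $L^2(\Omega)$, its annihilator in $\D\times X^\gamma$ is $\{(u,-u)\mid u\in\K\}$. Its closure therefore consists of all pairs of functionals that agree on $\K$.

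Let $T:\D\to H^s_0(\Omega)$ and $T':X^\gamma\to H^s_0(\Omega)$ be bounded operators of finite rank that agree on $\K$. Expand both in a basis of the sum of their ranges. By the preceding paragraph, there is one sequence of linear estimators that converges to $T$ in operator norm on $\D$ and to $T'$ in Hilbert--Schmidt norm on $X^\gamma$. Thus $R_\infty\le\|I-T\|^2+\sigma^2\|T'\|_{\mathrm{HS}}^2$.

Let $U$ and $U'$ be the orthogonal projections onto the closures of $\K$ in $\D$ and in $X^\gamma$ respectively. Take
\[
T=P_k(I-U)+P_EU\,,\qquad T'=P_EU'\,.
\]
Then $I-T=(I-P_k)(I-U)+(I-P_E)U$. By \eqref{jack}, the first term tends to $0$ in norm as $k\to\infty$, which proves \eqref{red}.

If $\K=\{0\}$, we can choose $v_n$ so that both squared norms in \eqref{linrisk} are at most $2^{-n}$. Then $\sum_n\E\|v_n(\eta)-u\|^2<\infty$ for every $u\in\D$, and almost sure convergence follows.
\end{proof}

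The following lemma will be used both here and in Subsection \ref{ssdim}.

\begin{Lemma}\label{lembaire}
Let $\B$ be a Banach space continuously embedded in $C(\bar\Omega)$. Let $(b_n)$ be bounded in $\B$, let $w_n\to0$ weakly in $H^s_0(\Omega)$, and suppose that
\[
\ell(u):=\lim_n[\L_{b_n}u,w_n]
\]
exists for all $u\in H^s_0(\Omega)$. Then all $b$ in a dense $G_\delta$ subset of $\B$ have the following property: if $u\in X^\gamma$ for some $\gamma>s$ and $(\L+\L_b)u\in L^2(\Omega)$, then $\ell(u)=0$.
\end{Lemma}
\begin{proof}
The functional $\ell$ is linear and bounded. Let $\mathcal F_m$ be the set of $b\in\B$ for which some $u$ satisfies
\begin{equation}\label{wit}
|u|_{s+1/m}\le m\,,\qquad|(\L+\L_b)u|_0\le m\,,\qquad\ell(u)=1\,.
\end{equation}
Every $b$ without the stated property lies in some $\mathcal F_m$. Since $X^{s+1/m}$ embeds compactly in $H^s_0(\Omega)$, the set $\mathcal F_m$ is closed. By Baire's theorem it suffices to show that its interior is empty.

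If $b$ is an interior point, then for some $\tau>0$ all the $b+\tau b_n$ lie in $\mathcal F_m$. Let $u_n$ satisfy \eqref{wit} for $b+\tau b_n$, and put $f_n:=(\L+\L_{b+\tau b_n})u_n$. Along a subsequence, $u_n\to u$ strongly in $H^s_0(\Omega)$, with $\ell(u)=1$. Now
\[
[(\L+\L_b)u_n,w_n]+\tau[\L_{b_n}u_n,w_n]=[f_n,w_n]\,.
\]
The first term tends to $0$ and the second to $\tau\ell(u)=\tau$. The right-hand side tends to $0$, because $|f_n|_0\le m$ and $|w_n|_0\to0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexact}]
For $\varphi\in C_c^\infty(\Omega)$, apply Lemma \ref{lembaire} with
\[
\B=C(\bar\Omega)\,,\qquad b_n=\cos(nx_1)\,,\qquad w_n=n^{-s}\varphi\cos(nx_1-s\pi/2)\,.
\]
Uniformly on $\Omega$, $\partial_1^sw_n=\varphi\cos(nx_1)+O(1/n)$ and $\partial_i^sw_n=O(1/n)$ for $i\ne1$. Hence $\ell(u)=\frac12\int_\Omega\varphi\,\partial_1^su$. Let $\varphi$ run through a countable set that is dense in $L^2(\Omega)$, and intersect the resulting $G_\delta$ sets. For small $b$ in the intersection and any $\gamma>s$, every element $u$ of the space $\K$ associated with $\L+\L_b$ satisfies $\partial_1^su=0$. Since $u\in H^s_0(\Omega)$, this forces $u=0$. Lemma \ref{lemred} concludes the proof.
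\end{proof}

\section{Proof of the rates in rough media}\label{secp2}

From now on we work in Example \ref{ex}, with $1<\gamma<2$.

\subsection{Comparison with the gamblets of the Laplacian}

Write $P_k^\circ$ and $\Psi_\circ^{(k)}$ for the projections and spaces of Section 2 associated with $-\Delta$. Interpolation between $X^1$ and $X^2$, using \eqref{jack}, \eqref{bern} and Poincar\'e's inequality, gives
\begin{gather}
\|v-P_k^\circ v\|+|(I-\Pi_k)\nabla v|_0\le C2^{-k(\gamma-1)}|v|_\gamma\qquad(v\in X^\gamma)\,,\label{jg}\\
|\psi|_\gamma\le C2^{k(\gamma-1)}\|\psi\|\qquad(\psi\in\Psi_\circ^{(k)})\,.\label{bg}
\end{gather}
Let
\begin{equation}
\mu(\delta):=\inf\big\{\|a-\tilde a\|_{L^\infty}+\delta\|\nabla\tilde a\|_{L^\infty}\ \big|\ \tilde a\text{ Lipschitz},\ a_-\le\tilde a\le a_+\big\}\,.
\end{equation}
The infimum is attained by the Arzel\`a--Ascoli theorem. If $a\in C^\nu(\bar\Omega)$, mollification gives $\mu(\delta)\le C\delta^\nu$. For $\nu=0$ this holds with $\tilde a$ constant.

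\begin{Lemma}\label{lemcomp}
Let $0<\delta\le1$. For each $v\in X^2$ there is $u\in\D$ with
\begin{equation}\label{c2}
\|u-v\|+\delta|\L u|_0\le C\big(\delta|v|_2+\mu(\delta)\|v\|\big)\,.
\end{equation}
For each $u\in\D$ and $k\ge0$,
\begin{equation}\label{c1}
\|u-P_k^\circ u\|\le C\big(2^{-k}|\L u|_0+\mu(2^{-k})\|u\|\big)\,.
\end{equation}
The constants depend only on $d$ and $a_\pm$.
\end{Lemma}
\begin{proof}
Let $\tilde a$ attain $\mu(\delta)$. Given one of $u,v\in H^1_0(\Omega)$, define the other by
\[
\L u=-\diiv(\tilde a\nabla v)=-\tilde a\Delta v-\nabla\tilde a\cdot\nabla v\,.
\]
The energy estimate gives $\|u\|\asymp\|v\|$ and $\|u-v\|\le C\mu(\delta)\|v\|$. Also $|\nabla\tilde a\cdot\nabla v|_0\le C\delta^{-1}\mu(\delta)\|v\|$. This proves \eqref{c2}. It also shows, for $u\in\D$, that $v\in X^2$ and $\delta|v|_2\le C(\delta|\L u|_0+\mu(\delta)\|u\|)$. For $\delta=2^{-k}$ we have $\|u-P_k^\circ u\|\le C\|u-v\|+C\delta|v|_2$, and \eqref{c1} follows.
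\end{proof}

\subsection{Lower bounds}\label{sslower}

\begin{proof}[Proof of Theorem \ref{thmfinite}, parts (1) and (2)]
We use two families of signals. The first consists of coarse gamblets. For $u\in\Psi^{(j)}$, \eqref{bern}, \eqref{c1} and the boundedness of $P_k^\circ$ give
\[
\|u-P_k^\circ u\|\le C\big(\min\{1,2^{j-k}\}+2^{-k\nu}\big)\|u\|\,.
\]
The differences $P_k^\circ u-P_{k-1}^\circ u\in\Psi_\circ^{(k)}$, with $P_{-1}^\circ:=0$, obey the same bound. Their sum over $k\le q$ is $P_q^\circ u$, which has the same observed averages as $u$. For $q=\infty$ the sum is $u$. Since $1<\gamma<2$, \eqref{bg} gives
\begin{equation}\label{info}
I_q(u)\le C\Big(2^{j(\gamma-1)}+\sum_{k\le q}2^{k(\gamma-1-\nu)}\Big)\|u\|\,.
\end{equation}

If $\gamma<1+\nu$, the sum in \eqref{info} is bounded. Lemma \ref{lemass}, applied to an orthonormal basis of $\Psi^{(l)}$, then gives $R_q\ge cr$ by \eqref{bal}. Together with \eqref{floor} and Theorem \ref{thmthr}, this proves (1).

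If $\gamma>1+\nu$, the sum is at most $C\eps^{1+\nu-\gamma}$. Put $\tilde\sigma:=\sigma\eps^{\gamma-1-\nu}$ and $\tilde r:=\tilde\sigma^{4/(d+2)}$. Lemma \ref{lemass} applied to $\Psi^{(j)}$ gives
\[
R_q\ge c\min\big\{2^{-2j},\ \sigma^22^{j(d+2-2\gamma)},\ \tilde\sigma^22^{jd}\big\}\,.
\]
Take the smallest $j\ge0$ with $2^{-2j}\le\min\{r,\tilde r\}$. The first term is then the smallest of the three, so
\begin{equation}\label{low1}
R_q\ge c\min\{r,\tilde r\}\,.
\end{equation}

In the second family, the source cancels all oscillations that the pixels could detect. Suppose that $l\le q$. For $v\in\Psi_\circ^{(l)}$ let $u:=P_qv$. Then $v=P_q^\circ u$, so $\|u\|\asymp\|v\|$ and these $u$ form a space of dimension $2^{ld}$. By \eqref{bg},
\[
I_q(u)\le|v|_\gamma\le C2^{l(\gamma-1)}\|u\|\,.
\]
Let $u'\in\D$ be associated with $v$ by \eqref{c2} with $\delta=\eps$. Writing $u=P_qu'+P_q(v-u')$ and using \eqref{bern}, we get
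\[
|\L u|_0\le C\big(|\L u'|_0+\eps^{-1}\|v-u'\|\big)\le C(2^l+\eps^{\nu-1})\|u\|\,.
\]
Lemma \ref{lemass} and \eqref{bal} now give
\begin{equation}\label{low2}
R_q\ge c\min\{r,\eps^{2-2\nu}\}\,.
\end{equation}
If $l>q$, then $r\le C\eps^2$ and \eqref{low2} follows from \eqref{floor}. The bounds \eqref{floor}, \eqref{low1} and \eqref{low2} together prove (2).
\end{proof}

\subsection{Reading the signal from its oscillations}\label{ssupper}

Write $Q_k(x)$ for the dyadic cube of side $2^{-k}$ containing $x$.

\begin{Lemma}\label{lemosc}
For $u\in\D$ and $k\ge0$,
\begin{equation}\label{osc}
\Big(\int_\Omega\theta\big(Q_k(x),\nabla u(x)\big)^2dx\Big)^{1/2}\le C\big(2^{-k}|\L u|_0+|(I-\Pi_k)\nabla u|_0\big)\,,
\end{equation}
where $C$ depends only on $d$ and $a_+$.
\end{Lemma}
\begin{proof}
Let $Q$ have side $2^{-k}$ and let $p$ be the mean of $\nabla u$ on $Q$. For $\varphi\in H^1_0(Q)$,
\[
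\int_Qa\,p\cdot\nabla\varphi=[\L u,\varphi]-\int_Qa(\nabla u-p)\cdot\nabla\varphi\,.
\]
Rescaling and Poincar\'e's inequality give
\[
|Q|^{1/2}\theta(Q,p)\le C2^{-k}\|\L u\|_{L^2(Q)}+a_+\|\nabla u-p\|_{L^2(Q)}\,.
\]
Moreover $\theta(Q,\nabla u(x))\le\theta(Q,p)+a_+|\nabla u(x)-p|$. Square, integrate over $Q$ and sum over the cubes.
\end{proof}

\begin{Lemma}\label{lemest}
There are $c_0,C>0$, depending only on $d,\gamma,a_\pm$, with the following property. Let $k\le q<\infty$, $\delta=2^{-k}$ and $\vartheta>0$. Suppose that $\theta(Q,p)\ge\vartheta|p|$ for all $p$ and all dyadic cubes $Q$ of side $\delta$, and that $\mu(\eps)\le c_0\vartheta$. Then
\begin{equation}
R_q\le C\Big((\sigma\delta^{\gamma-1}/\vartheta)^{\frac4{d+2}}+(\delta/\vartheta)^2\Big)\,.
\end{equation}
\end{Lemma}
\begin{proof}
Let $u\in\D$ and $v\in X^\gamma$ satisfy $\Pi_qu=\Pi_qv$. Then $P_q^\circ u=P_q^\circ v$, so \eqref{c1} and \eqref{jg} give
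\[
\|u-v\|\le C\big(\eps|\L u|_0+\mu(\eps)\|u\|+\eps^{\gamma-1}|v|_\gamma\big)\,.
\]
By \eqref{osc} and \eqref{jg},
\[
\vartheta\|u\|\le C\big(\delta|\L u|_0+\|u-v\|+\delta^{\gamma-1}|v|_\gamma\big)\,.
\]
Insert the first inequality into the second. For small $c_0$ the term $\mu(\eps)\|u\|$ is absorbed by the left-hand side. With $A:=\delta/\vartheta$ and $B:=\delta^{\gamma-1}/\vartheta$, and after changing the sign of $v$, we obtain
\begin{equation}\label{obs}
\|u\|^2\le C\big(A^2|\L u|_0^2+B^2|v|_\gamma^2\big)\qquad\text{whenever }\Pi_q(u+v)=0\,.
\end{equation}

Give $\D\times X^\gamma$ the Hilbert norm whose square is the bracket in \eqref{obs}. For $y\in\Phi^{(q)}$, let $(\hat u,\hat v)$ be the pair of least norm with $\Pi_q(\hat u+\hat v)=y$, and define the linear map $Sy:=\hat u$. If $y=\Pi_q(u+v)$, then $(u-\hat u,v-\hat v)$ is the orthogonal projection of $(u,v)$ onto the subspace on which \eqref{obs} holds. Applying this to $(u,0)$ and to $(0,v)$ gives
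\begin{equation}
\|u-S\Pi_qu\|\le CA|\L u|_0\,,\qquad\|S\Pi_qv\|\le CB|v|_\gamma\,.
\end{equation}

Our estimator is $P_jS\Pi_q\eta$. By \eqref{jack}, its bias on $V$ is at most $C(2^{-j}+A)$. The map $P_jS\Pi_q:X^\gamma\to H^1_0(\Omega)$ has rank at most $2^{jd}$ and norm at most $CB$. By \eqref{linrisk},
\[
R_q\le C\big(2^{-2j}+A^2+2^{jd}\sigma^2B^2\big)\,.
\]
If $\sigma B\le1$, choose $2^{-j}\asymp(\sigma B)^{2/(d+2)}$. Otherwise the zero estimator satisfies the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfinite}, part (3)]
Take $\delta=2^m\eps$ and $\vartheta=c\delta^\nu$. Since $\nu>0$ and $\mu(\eps)\le C\eps^\nu$, a large fixed $m$ ensures $\mu(\eps)\le c_0\vartheta$. For $q\ge m$, the smaller of the upper bounds in Lemma \ref{lemest} and Theorem \ref{thmthr} matches \eqref{rate}. For $q<m$ we have $\eps\asymp1$, and the zero estimator suffices.
\end{proof}

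\begin{proof}[Proof of Corollary \ref{cor}]
With $t:=(2\gamma-2)/(d+2)\in(0,1)$ we have
\[
\tilde r:=(\sigma\eps^{\gamma-1})^{4/(d+2)}=r^{1-t}\eps^{2t}\le\max\{r,\eps^2\}\,.
\]
Hence \eqref{rate} with $\nu=0$ gives $R_q\ge c(\eps^2+\tilde r)$ whenever $1\le a\le\beta$.

For the upper bound let $\delta=2^m\eps$ and
\[
a(x)=\frac{\beta+1}2+\frac{\beta-1}{2d}\sum_{i=1}^d\cos(2\pi x_i/\delta)\,.
\]
On cubes of side $\delta$, the seminorm $\theta(Q,\cdot)$ depends neither on $Q$ nor on $\delta$. It is a norm, because $\theta(Q,p)=0$ means that $p\cdot\nabla a=0$ on $Q$. Also $\mu(\eps)\le C2^{-m}$. For a large fixed $m$ and $q\ge m$, Lemma \ref{lemest} gives $R_q\le C(\eps^2+\tilde r)$. For $q<m$ this bound is again trivial.

By Theorem \ref{thmthr}, $\sup_aR_q^\thr/R_q\asymp\max\{1,(r/\eps^2)^t\}$. This is largest at $\sigma=1$, where it equals $\eps^{-2t}=N^{2t/d}$.
\end{proof}

\begin{proof}[Verification of Example \ref{exw}]
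It is classical that $W\in C^\nu$. Let $\delta=2^{-k}$ and $t_0\in\delta\mathbb Z$. Splitting the series at $j=k$ gives $W(t_0+\delta y)=W_0(y)+\delta^\nu W(y)$ with $|W_0'|\le C\delta^\nu$. In \eqref{theta} use a multiple of
\[
\varphi(y)=\sin(2\pi2^ny_i)\prod_{j\ne i}\sin(\pi y_j)\,.
\]
The factor in $y_i$ has mean zero and $a$ is a sum of functions of one variable, so only $p_i$ contributes. Using orthogonality for $W$ and integration by parts for $W_0$, the integral for this $\varphi$ equals
\[
\kappa(2/\pi)^{d-1}p_i\,\delta^\nu\big(\pi2^{n(1-\nu)}+O(1)\big)\,,
\]
where $O(1)$ is uniform in $n$ and $Q$. Fix $n$ large and choose $i$ to maximize $|p_i|$.
\end{proof}

\subsection{The transition in log-normal media}\label{sslog}

\begin{proof}[Proof of Theorem \ref{thmlog}]
By Kolmogorov's criterion, almost surely $Z\in C^{\nu'}(\bar\Omega)$ for all $\nu'<\nu$. The statement $R_\infty\asymp r$ therefore follows from Theorems \ref{thmthr} and \ref{thmfinite}(1), for both kinds of media. By Lemma \ref{lemred}, it remains to show that every $u\in\D\cap X^{1+\nu}$ vanishes.

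The maps $2^{k\nu}(I-\Pi_k)\nabla$ are uniformly bounded on $X^{1+\nu}$ by \eqref{jg}, and they tend to $0$ pointwise on the dense subspace $X^2$. Hence they tend to $0$ pointwise on $X^{1+\nu}$, and Lemma \ref{lemosc} gives
\begin{equation}\label{vanish}
\int_\Omega4^{k\nu}\theta\big(Q_k(x),\nabla u(x)\big)^2dx\longrightarrow0\,.
\end{equation}
For a $\nu$-rough medium this already implies $u=0$.

Let $a=e^Z$. Fix $\varphi\in C_c^\infty(\Omega)$, radial about the center of $\Omega$, with $|\nabla\varphi|_0=1$. Define the Gaussian vectors
\[
Y_k(x):=2^{k\nu}\int_\Omega Z\big(x_{Q_k(x)}+2^{-k}y\big)\nabla\varphi(y)\,dy\,.
\]
Choose $\nu'\in(\nu/2,\nu)$. For $z\in Q_k(x)$ we have $a(z)=a(x)(1+Z(z)-Z(x))+O(2^{-2k\nu'})$. Since $\int\nabla\varphi=0$, almost surely
\begin{equation}\label{lin}
2^{k\nu}\theta(Q_k(x),p)\ge a(x)\,|p\cdot Y_k(x)|-o(1)|p|\qquad\text{for all }x,p\,.
\end{equation}

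Write $\hat\varphi(\xi)=\int e^{i\xi\cdot y}\varphi(y)\,dy$. The spectral representation of $Z$ gives
\[
\E\big[Y_kY_k^T\big]=c_1\int_{\R^d}\xi\xi^T|\hat\varphi(\xi)|^2\big(4^{-k}c_2+|\xi|^2\big)^{-\nu-d/2}d\xi\longrightarrow c_*I\,,
\]
where $0<c_*<\infty$, because $\nu<1$ and $|\hat\varphi|$ is radial. For $j\ge k$, bounding $|\hat\varphi(2^{-j}\xi)|$ by a constant gives
\[
\big|\E[Y_kY_j^T]\big|\le C2^{(k+j)(\nu-1)}\int_{\R^d}|\xi|^{2-2\nu-d}|\hat\varphi(2^{-k}\xi)|\,d\xi\le C2^{-(j-k)(1-\nu)}\,.
\]
By the Gaussian fourth moment formula, the entries of $M_n(x):=\frac1n\sum_{k=1}^nY_k(x)Y_k(x)^T$ have variance $O(1/n)$, uniformly in $x$. Hence $\E\int_\Omega|M_n-c_*I|^2\to0$. Along a deterministic subsequence, almost surely $M_n(x)\to c_*I$ for almost every $x$.

Fix a realization for which this convergence and \eqref{lin} hold. This event does not depend on $u$. Along the subsequence, Fatou's lemma gives
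\[
c_*\int_\Omega a^2|\nabla u|^2\le\liminf_n\frac1n\sum_{k=1}^n\int_\Omega4^{k\nu}\theta\big(Q_k(x),\nabla u(x)\big)^2dx\,.
\]
The right-hand side is $0$ by \eqref{vanish}, so $u=0$.
\end{proof}

\section{Proof of the classification of rates}\label{secp3}

\subsection{One hidden signal generates a one-dimensional problem}

\begin{proof}[Proof of Theorem \ref{thmall}, part (1)]
The upper bound follows from Theorem \ref{thmthr}. If $\K=\{0\}$, then $R_\infty=0$ by Lemma \ref{lemred}. Otherwise fix $u_0\in\K\setminus\{0\}$, on which the constants below may depend. Lemma \ref{lemass} with $n=1$ gives $R_\infty\ge c\sigma^2$. We will obtain the other term of $r_1$ from signals of the form $F(u_0)$.

Extend functions oddly, and $a$ evenly, across the faces of $\Omega$ to the torus $\mathbb T=\R^d/(2\mathbb Z)^d$. We claim that $\nabla u_0\in L^4$. For $d=1$ this holds because $au_0'\in H^1$. For $d\le4$, the extension solves $\diiv(a\nabla u_0)=\diiv f$ with a vector field $f\in H^1(\mathbb T)\subset L^4(\mathbb T)$. The claim then follows from the interior $L^p$ estimate \cite[Ch.~7]{GM}: if $a$ is continuous and uniformly elliptic, $2\le p<\infty$ and $f\in L^p_{\rm loc}$, then every $H^1_{\rm loc}$ solution of this equation has gradient in $L^p_{\rm loc}$.

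For $t>0$ put $m(t):=\int_{\{x\in\Omega:\,|u_0|>t\}}\operatorname{sgn}(u_0)\,\L u_0$. For every odd Lipschitz function $G$ of class $C^1$,
\begin{equation}\label{coarea}
\int_\Omega G'(u_0)\,a|\nabla u_0|^2=[\L u_0,G(u_0)]=\int_0^\infty G'(t)\,m(t)\,dt\,.
\end{equation}
In particular $\int_0^\infty m=\|u_0\|^2>0$. Since $m$ is right-continuous, $m\ge c>0$ on some interval $[t_1,t_2]\subset(0,\infty)$.

Cut this interval into $n$ equal parts. On the $i$-th part place a rescaled copy of a fixed smooth bump of height $1$, let $F_i$ be its odd extension, and set $u_i:=F_i(u_0)$. By \eqref{coarea} with $G'=(F_i')^2$, we have $\|u_i\|^2\ge cn$. By the chain rule,
\[
\L u_i=F_i'(u_0)\,\L u_0-F_i''(u_0)\,a|\nabla u_0|^2\,.
\]
The $F_i$ have disjoint supports. So the $u_i$ are orthogonal in energy, the $\L u_i$ are orthogonal in $L^2$, and
\begin{equation}\label{sum1}
\sum_i|\L u_i|_0^2\le Cn^4\,.
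\end{equation}

Write $D_zv:=v(\cdot+z)-v$. Since $0<\gamma-1<1$, Parseval's identity gives
\[
|v|_\gamma^2\asymp\int_{\R^d}\|D_z\nabla v\|_{L^2(\mathbb T)}^2\,|z|^{-d-2(\gamma-1)}dz\,.
\]
Composition with the odd function $F_i$ commutes with odd extension. The map $(F_1',\ldots,F_n'):\R\to\R^n$ is bounded by $Cn$ and has Lipschitz constant at most $Cn^2$. Therefore
\begin{align*}
\sum_i\|D_z\nabla u_i\|_{L^2(\mathbb T)}^2&\le Cn^2\|D_z\nabla u_0\|_{L^2(\mathbb T)}^2+Cn^2\int_{\mathbb T}|\nabla u_0|^2\min\{1,n^2|D_zu_0|^2\}\\
&\le Cn^2\|D_z\nabla u_0\|_{L^2(\mathbb T)}^2+Cn^2\min\{1,n^2|z|^2\}\,,
\end{align*}
where we used $\|D_zu_0\|_{L^4}\le|z|\,\|\nabla u_0\|_{L^4}$. Integration in $z$ yields
\begin{equation}\label{sum2}
\sum_i|u_i|_\gamma^2\le Cn^{2\gamma}\,.
\end{equation}

By \eqref{sum1}, \eqref{sum2} and Markov's inequality, at least half of the $u_i$ satisfy both $|\L u_i|_0\le Cn\|u_i\|$ and $|u_i|_\gamma\le Cn^{\gamma-1}\|u_i\|$. After normalizing them, Lemma \ref{lemass} gives $R_\infty\ge c\min\{n^{-2},\sigma^2n^{3-2\gamma}\}$. The choice $n\asymp\sigma^{-2/(5-2\gamma)}$ concludes the proof.
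\end{proof}

\subsection{Media with prescribed effective dimension}\label{ssdim}

\begin{proof}[Proof of Theorem \ref{thmall}, part (2)]
For $\alpha=d$ take $a=1$ and use Theorem \ref{thmfinite}(1) with $\nu\in(\gamma-1,1)$. Assume now that $1\le\alpha<d$. We construct a medium that is rough in all directions, except along the radii of a family of annuli.

\emph{The annuli.} Choose disjoint closed balls in $\Omega$ with centers $z_j$ and radii $2\rho_j$. If $\alpha=1$, take a single ball. If $\alpha>1$, take $\rho_j=\rho_1j^{-1/\alpha}$ for $j\ge1$. The balls with $2^m\le j<2^{m+1}$ fit in a cube of side $C\rho_12^{m/d-m/\alpha}$, and these sides are summable. For small $\rho_1$ the cubes can thus be lined up inside $\Omega$ so that they accumulate at one point only. Let
\[
O_j:=\{x\mid\rho_j<|x-z_j|<2\rho_j\}\quad(j\ge1)\,,\qquad O_0:=\Omega\setminus\overline{\textstyle\bigcup_{j\ge1}O_j}\,.
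\]
These open sets cover $\Omega$ up to a null set. Write $\drad$ for the radial derivative on each annulus. Let $\Y$ be the closed subspace of those $u\in H^1_0(\Omega)$ that are radial on each annulus and satisfy $\nabla u=0$ on $O_0$.

\emph{The conductivity.} Let $\B\subset C(\bar\Omega)$ be the completion of $C^\infty(\bar\Omega)$ for the norm
\[
\|b\|_{L^\infty(\Omega)}+\sup_{j\ge1}\|\drad b\|_{L^\infty(O_j)}\,.
\]
For $j\ge0$ let $\varphi,\tilde\varphi\in C_c^\infty(O_j)$, with $\tilde\varphi=1$ on the support of $\varphi$. Let $g$ be a coordinate of $x$ if $j=0$, and a coordinate of $(x-z_j)/|x-z_j|$ if $j\ge1$. Put
\[
b_n=\tilde\varphi\cos(ng)\,,\qquad w_n=n^{-1}\varphi\sin(ng)\,.
\]
The $b_n$ are bounded in $\B$, since $\drad g=0$ when $j\ge1$. As $\nabla g\ne0$ almost everywhere, the Riemann--Lebesgue lemma shows that Lemma \ref{lembaire} applies, with $\L=-\Delta$ and $\ell(u)=\frac12\int\varphi\,\nabla g\cdot\nabla u$.

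Use all $j$ and $g$, and countably many $\varphi$ that are dense in each $L^2(O_j)$. We obtain an arbitrarily small $b\in\B$ such that, for $a=1+b$ and all $\gamma>1$, every $u\in\K$ satisfies $\nabla g\cdot\nabla u=0$ on $O_j$ for all these $j$ and $g$. On an annulus, the gradients $\nabla g$ span the tangent spaces of the spheres, which are connected because $d\ge2$. Hence $\K\subset\Y$.

Let $a_n$ be smooth with $a_n\to a$ in $\B$. For $u\in\Y$ we have $|\nabla a_n\cdot\nabla u|\le C|\nabla u|$. If $u\in\Y\cap\D$, test $\L u$ against $\varphi/a_n$ with $\varphi\in C_c^\infty(\Omega)$ and let $n\to\infty$. This gives $|\Delta u|_0\le C|\L u|_0$. If $u\in\Y\cap X^2$, testing $\Delta u$ against $a_n\varphi$ gives the reverse inequality. Since $\gamma<2$, we conclude that
\begin{equation}\label{KY}
\K=\Y\cap X^2\,,\qquad|\L u|_0\asymp|u|_2\quad\text{on }\K\,.
\end{equation}

\emph{The lower bound.} For $0<h\le\rho_1$, cut each annulus with $\rho_j\ge h$ into $\lceil\rho_j/h\rceil$ concentric shells of equal width. The widths lie in $[h/2,h]$, and the total number of shells is $n_h\asymp h^{-\alpha}$. Place a rescaled radial bump $u_i$ in each shell. These functions have disjoint supports and satisfy $|u_i|_2\le Ch^{-1}\|u_i\|$, hence $|u_i|_\gamma\le Ch^{1-\gamma}\|u_i\|$. By \eqref{KY} and Lemma \ref{lemass},
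\[
R_\infty\ge c\min\{h^2,\,\sigma^2h^{2\gamma-2-\alpha}\}\,.
\]
The two choices $h=\rho_1\sigma^{2/(4+\alpha-2\gamma)}$ and $h=\rho_1$ give $R_\infty\ge c\,r_\alpha$.

\emph{The upper bound.} Let $E_h$ consist of the elements of $\Y$ whose radial derivative is constant on each shell and zero on the annuli with $\rho_j<h$. The constants can be prescribed freely, by integrating inwards from the boundary of each ball, so $\dim E_h=n_h$.

For $v\in X^1$ define a function $G_hv$ on the union of the annuli as follows. Average $\drad v$ over each sphere, and then, on each shell, subtract the mean over that shell. Nothing is subtracted on the annuli with $\rho_j<h$. The map $G_h$ is linear, and $|G_hv|_0\le|v|_1$.

We also have $|G_hv|_0\le Ch|v|_2$. On the shells this is Poincar\'e's inequality in the radial variable. On an annulus with $\rho_j<h$ it follows from the Cauchy--Schwarz inequality, because the mean of $\drad v$ over $\partial B(z_j,t)$ equals $|\partial B(z_j,t)|^{-1}\int_{B(z_j,t)}\Delta v$.

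For $u\in\Y$, the distance in energy from $u$ to $E_h$ is at most $C|G_hu|_0$. Interpolating the two bounds on $G_h$ gives
\begin{equation}\label{width}
\|u-P_{E_h}u\|\le Ch^{t-1}|u|_t\qquad(u\in\Y\cap X^t,\ 1\le t\le2)\,.
\end{equation}
Since $\bar\K\subset\Y$, the case $t=\gamma$ shows that the $m$-th singular value of the embedding $\bar\K\to H^1_0(\Omega)$ is at most $Cm^{-(\gamma-1)/\alpha}$. Composition with $P_{E_h}$ does not increase the singular values and leaves at most $n_h$ of them non-zero. Lemma \ref{lemred}, \eqref{KY} and the case $t=2$ of \eqref{width} now give
\begin{equation}
R_\infty\le C\Big(h^2+\sigma^2\sum_{m\le n_h}m^{-2(\gamma-1)/\alpha}\Big)\,.
\end{equation}
The sum is $O(h^{2\gamma-2-\alpha})$ if $\alpha>2\gamma-2$, is $O(\log(2/h))$ if $\alpha=2\gamma-2$, and is bounded if $\alpha<2\gamma-2$. Taking $h=\rho_1\sigma^{2/(4+\alpha-2\gamma)}$ completes the proof.
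\end{proof}

\end{document}
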